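# Updating Scenarios with Real-Time Measurements: A Sharp Threshold for Independent Non-Gaussian Uncertainty, with an Application to Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of scenario optimization hold for the distribution from which the scenarios are drawn. In real-time operation, the relevant distribution is conditioned on the latest measurements, and a practical shortcut is to shift stored scenarios with the Kalman gain. This is exact for Gaussian uncertainty, but not in general. We determine when it preserves the risk in the following model. The uncertainty is an affine function of independent sources, whose standardized laws belong to a fixed finite family with finite Fisher information. The number of linear measurements is fixed, and the gain uses the exact covariance. Let $\tau$ be the largest correlation between a non-Gaussian source and the measurements. We prove that the largest error in the conditional risk, over all systems of $M$ linear inequalities in the uncertainty, tends to zero in mean as $\tau\ln(M+1)\to0$. This condition is sharp. If the sum of $n$ identically distributed sources is measured, then for every such non-Gaussian law with an exponential moment, the error vanishes if and only if $\ln M=o(\sqrt n)$. For Gaussian mixtures we also bound the relative error at a given measurement. As an application, we obtain conditional risk guarantees for linearized optimal power flow with discarded scenarios.

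## I. Introduction

Operating decisions often have to be taken before all parameters of a system are known. A chance constraint limits the probability that such a decision turns out to be infeasible. When the distribution of the parameters is available only through data, the scenario approach [2] replaces the chance constraint by sampled constraints.

The risk of the resulting solution is well understood. It can be bounded in terms of the number of decision variables [3], after discarding constraints [4], or in terms of the observed number of support constraints [5]. Picallo and Dörfler [1] combine the last two possibilities. Recent work gives exact worst-case certificates [6] and studies how they degrade under a distribution shift of a given size [7], [8].

The power system application in [1] contains a further step. Before the program is solved, the stored scenarios are updated with a few real-time measurements. We study the affine update used for this purpose by Bolognani, Arcari and Dörfler [9]; see also [10]. After this step, a scenario certificate bounds the risk under the law of the updated scenarios. The operator needs the risk under the true conditional law. The two agree for Gaussian loads, whereas a main reason for using scenarios is that loads are not Gaussian.

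This leads to the question studied here: does the certificate survive the update? We answer it for a fixed number of measurements, an exactly known covariance, and independent sources from a finite family of laws with finite variance and Fisher information.

1. For any $M$ constraints that are linear in the uncertainty, the certificate survives up to an error that vanishes in mean with $\tau\ln(M+1)$, where $\tau$ is the largest correlation between a non-Gaussian source and the measurements. The coefficients of the constraints are arbitrary (Theorem 2).
2. If the sum of $n$ i.i.d. sources is measured, this allows $M=e^{o(\sqrt n)}$. For every non-Gaussian law with an exponential moment and every $a>0$, the update understates the conditional risk of some system of at most $e^{a\sqrt n}$ inequalities, on a non-vanishing fraction of the measurements (Theorem 3).
3. For finite Gaussian mixtures and bounded standardized measurements, the relative error at risk level $\epsilon$ is $O(\tau\ln(eM/\epsilon))$ whenever this quantity is small (Theorem 4).

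The same update is the analysis step of the ensemble Kalman filter with exact covariances [11]. Its output is known to differ from the conditional law [12], and error estimates are available near the Gaussian setting [13]. Here the sources can be far from Gaussian, and the two laws need not be close even on convex sets (Section III-A).

Classical limit theorems do not settle the question either. Conditional limit theorems such as [15] treat events that involve a small fraction of the coordinates. High-dimensional central limit theorems such as [16] require each constraint to be a sum of small terms, and $\ln^5M=o(n)$. The voltage constraints of a feeder involve all loads jointly, while any one of them may be dominated by a few. To our knowledge, no earlier result validates the update for arbitrary linear constraints in this setting, or identifies the threshold.

The proof of Theorem 2 adapts Kane's argument on the sensitivity of intersections of half-spaces [17] and Peres's reduction to random blocks [18]; see [19] for related extensions. The counterexample is in the spirit of the random constructions of Talagrand [20] and Nazarov [21].

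Section II introduces the setting. Section III states the results and gives an example. Section IV treats the power system, and Section V concludes. The main proofs are in the appendices.

## II. Definitions and results in the scenario approach

We write $|\cdot|$ for the Euclidean norm. As usual, decisions and violation events are assumed to be measurable.

**Definition 1 (scenario program).** Let $\delta$ be a random parameter with feasible set $\mathcal X_\delta\subseteq\mathbb R^d$. The violation probability of $x$ is $V(x)=P(x\notin\mathcal X_\delta)$. Given i.i.d. samples $\delta^{(1)},\dots,\delta^{(N)}$, the scenario solution is

$$x_N^*=\arg\min_{x\in\mathcal X}c^Tx\quad\text{s.t.}\quad x\in\bigcap_{i=1}^N\mathcal X_{\delta^{(i)}}.\tag{1}$$

### A. Risk certificates [1], [3]

**Theorem 1** ([3]). *Let $\mathcal X$ and all $\mathcal X_\delta$ be closed and convex. Suppose that every program of the form (1) has a unique solution and a feasible set with nonempty interior. Then, for $N\ge d$,*

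$$P(V(x_N^*)>\epsilon)\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

Under a non-degeneracy assumption, [1] provides a level $\epsilon(k,R)$ for solutions that have $k$ support constraints and violate $R$ discarded ones. Our results apply to any statement of the form $P(V(x^*)>\bar\epsilon)\le\beta$, where $\bar\epsilon$ may depend on the scenarios.

### B. Updating scenarios with measurements [9]

**Definition 2 (affine update).** Let $\delta$ have mean $\mu$ and covariance $\Sigma$. Suppose that $H\delta\in\mathbb R^m$ is measured and that $H\Sigma H^T$ is invertible. The stored scenarios, which are independent of $\delta$, are replaced by

$$\hat\delta^{(i)}=\delta^{(i)}+K(H\delta-H\delta^{(i)}),\qquad K=\Sigma H^T(H\Sigma H^T)^{-1}.\tag{2}$$

Sensor noise can be included among the components of $\delta$. We use the following model throughout.

**Assumption 1 (independent sources).** We have $\delta=\mu+B\xi$, where $B$ is a matrix and $\xi\in\mathbb R^n$, $n>m$, has independent coordinates. Their densities belong to a finite family $\mathcal F$. Each $f\in\mathcal F$ is absolutely continuous, has mean $0$ and variance $1$, and has Fisher information $\int (f')^2/f\le J<\infty$.

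The update uses only $\Sigma$ and $H$, so $B$ and $\mathcal F$ need not be known. Put

$$U=B^TH^T(H\Sigma H^T)^{-1/2},\qquad y=U^T\xi,\qquad r=\xi-Uy.$$

Then $U^TU=I$, the vector $y$ is the standardized measurement, and $r$ is the unmeasured residual. Since $KHB=BUU^T$, the update reads

$$\hat\delta^{(i)}=\mu+B(r^{(i)}+Uy).$$

**Definition 3 (leverage).** Let $u_i\in\mathbb R^m$ be the $i$-th row of $U$. The leverage is

$$\tau=\max\{|u_i|:\ \xi_i\text{ is not Gaussian}\},$$

with $\tau=0$ if all sources are Gaussian.

The number $|u_i|$ is the largest correlation between $\xi_i$ and a linear combination of the measurements. Gaussian sources, such as sensor noise or a common weather factor, do not enter the maximum.

**Definition 4 (true and nominal risk).** Let $r'$ be an independent copy of $r$. For $C\subseteq\mathbb R^n$, the true and nominal risks are

$$V_y(C)=P(\xi\notin C\mid y),\qquad \hat V_y(C)=P(r'+Uy\notin C\mid y).$$

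For a decision $x$, we write $V_y(x)$ and $\hat V_y(x)$ for the risks of $C_x=\{\xi:x\in\mathcal X_{\mu+B\xi}\}$.

Given $y$, the updated scenarios are i.i.d. Hence the results of Section II-A certify $\hat V_y$. The two risks agree for all sets exactly when $r$ and $y$ are independent. If $y$ is the normalized sum of the sources, the Darmois–Skitovich theorem [14] shows that this happens only when every source is Gaussian.

## III. Scenario approach with updated scenarios

For $M\ge1$, let $\mathcal P_M$ be the family of subsets of $\mathbb R^n$ defined by at most $M$ inequalities $a^T\xi\le b$. Define

$$D_M(y)=\sup_{C\in\mathcal P_M}|V_y(C)-\hat V_y(C)|.$$

The supremum is taken after $y$ is observed, so it covers every decision policy. It is measurable: both laws have densities on $Uy+\ker U^T$, so polyhedra with rational coefficients in fixed coordinates on $\ker U^T$ suffice.

The following is the main result.

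**Theorem 2.** *Under Assumption 1, there is a nondecreasing function $\omega$, depending only on $\mathcal F$ and $m$, such that $\omega(t)\to0$ as $t\downarrow0$ and*

$$\mathbb E\,D_M(y)\le\omega\big(\tau\ln(M+1)\big)$$

*for all $n$, $B$, $H$ and $M$.*

The proof is in Appendix A. The dependence on $M$ cannot be improved.

**Theorem 3.** *Let the sources be i.i.d. with a non-Gaussian density $f\in\mathcal F$ whose moment generating function is finite near zero. Let $y=n^{-1/2}\sum_i\xi_i$. For every $a>0$ and $\epsilon\in(0,1)$, there are a number $\epsilon'>\epsilon$, a half-line $I\in\{(0,\infty),(-\infty,0)\}$, and polyhedra $C_n$ such that:*

1. *$C_n$ has at most $e^{a\sqrt n}$ inequalities for large $n$;*
2. *$\hat V_y(C_n)$ does not depend on $y$ and tends to $\epsilon$;*
3. *$\mathbb E[V_y(C_n)\mid y\in I]\to\epsilon'$.*

*Moreover, $\epsilon'$ can be chosen so that $\liminf_{a\downarrow0}(\epsilon'-\epsilon)/a>0$.*

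The proof is in Appendix B. Here $\tau=n^{-1/2}$ and $P(y\in I)\to1/2$, so the two theorems give the exact threshold.

**Corollary 1.** *In the setting of Theorem 3, $\mathbb E D_{M_n}(y)\to0$ if and only if $\ln M_n=o(\sqrt n)$.*

For small risks, a relative error bound is more useful than an additive one.

**Theorem 4.** *Suppose that every $f\in\mathcal F$ is a finite mixture of nondegenerate Gaussian densities. There are $c_0,c_1>0$, depending only on $\mathcal F$ and $m$, with the following property. Let $C\in\mathcal P_M$ and $y\in\mathbb R^m$ satisfy $\hat V_y(C)>0$, and put $L=\ln(eM/\hat V_y(C))$. If $\tau(L+|y|)\le c_0$, then*

$$\left|\ln\frac{V_y(C)}{\hat V_y(C)}\right|\le c_1\tau(1+|y|)(L+|y|^2).$$

The proof is in Appendix C. By the last assertion of Theorem 3, errors of order $\tau\ln M$ do occur.

**Corollary 2 (transfer of certificates).** *Let the uncertain constraints be $A(x)\delta\le b(x)$, with $M$ rows. Suppose that a procedure applied to the updated scenarios returns $x^*$ and $\bar\epsilon$ with $P(\hat V_y(x^*)>\bar\epsilon\mid y)\le\beta$. Under Assumption 1, for every $\gamma>0$,*

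$$P\big(V_y(x^*)>\bar\epsilon+\gamma\big)\le\beta+\omega\big(\tau\ln(M+1)\big)/\gamma.\tag{3}$$

*In the setting of Theorem 4, fix $\epsilon\in(0,1)$ and put $L=\ln(e(M+1)/\epsilon)$. Whenever $\tau(L+|y|)\le c_0$,*

$$P\Big(\bar\epsilon\le\epsilon,\ \ V_y(x^*)>\epsilon\,e^{c_1\tau(1+|y|)(L+|y|^2)}\ \Big|\ y\Big)\le\beta.\tag{4}$$

*Proof.* Every $C_x$ belongs to $\mathcal P_M$. Thus $V_y(x^*)\le\hat V_y(x^*)+D_M(y)$, and Markov's inequality gives (3).

For (4), suppose that $\hat V_y(x^*)\le\epsilon$. The residual has a density on $\ker U^T$, so we can intersect $C_{x^*}$ with one half-space to make its nominal risk exactly $\epsilon$. This can only increase its true risk. Now apply Theorem 4. ∎

**Remark 1 (performance).** The comparison holds in both directions and for all decisions. Hence the optimal cost at nominal risk level $\epsilon$ lies between the optimal costs at true risk levels $\epsilon+D_M(y)$ and $\epsilon-D_M(y)$.

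**Remark 2 (smoothness).** A bounded density cannot replace finite Fisher information. Take uniform sources, measure their sum, and let $C$ be the cube on which they are supported. Then $M=2n$ and $V_y(C)=0$. The update shifts all coordinates by a common amount of order $n^{-1/2}$, while the extreme coordinates are within order $n^{-1}$ of the boundary. Therefore $\mathbb E\hat V_y(C)\to1$.

### A. Illustrative example

Convexity and a small number of support constraints are not enough to justify the update. Let $\delta=\xi$ consist of i.i.d. standardized Gamma variables with shape $4$. They satisfy Assumption 1, with $\mathbb E\xi_i^3=1$ and $\mathbb E\xi_i^4=4.5$. Measure their sum, and consider

$$\min_{x\in\mathbb R}x\quad\text{s.t.}\quad P(|\delta|\le x\mid y)\ge1-\epsilon.$$

Every scenario program has a single support constraint, almost surely.

Since $|\xi|^2=|r|^2+y^2$, the decision with nominal risk $\epsilon$ fails exactly when $|r|^2$ exceeds its unconditional $(1-\epsilon)$-quantile. By the central limit theorem, $(y,(|r|^2-n)/\sqrt{3.5n})$ converges to a standard normal pair with correlation $\varrho=1/\sqrt{3.5}$. Thus the true risk, averaged over any fixed interval of measurements, converges to the corresponding average of

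$$1-\Phi\left(\frac{\Phi^{-1}(1-\epsilon)-\varrho y}{\sqrt{1-\varrho^2}}\right),$$

where $\Phi$ is the standard normal distribution function.

| Measurement $y$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Ball | 0.026 | 0.094 | 0.248 | 0.481 |
| Any polyhedra with $\ln M=o(\sqrt n)$ | 0.05 | 0.05 | 0.05 | 0.05 |

*Table I. Limiting true risk, in the averaged sense above, at nominal risk $0.05$. The second row follows from Theorem 2.*

## IV. Power system application

Consider the linearized grid model used in [1]. The vector of $n_b$ voltage magnitudes is

$$v=v_0+\operatorname{diag}(v_0)^{-1}\big(Z_p(P_G+P_L)+Z_q(Q_G+Q_L)\big).$$

The generation $(P_G,Q_G)$ is the decision, and the loads $(P_L,Q_L)$ are uncertain. The limits $V_{\min}\mathbf 1\le v\le V_{\max}\mathbf 1$ form $M=2n_b$ linear inequalities in the loads.

Suppose that the buses serve $n_h$ households with fixed power factors. The active power of household $h$ is its mean plus $s_h\xi_h$ plus any linear combination of common Gaussian factors. All these sources are independent, and the laws of the $\xi_h$ come from finitely many customer classes satisfying Assumption 1. Model the measurement at the feeder head as the total active load plus independent Gaussian noise. Then

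$$\tau\le\frac{\max_h s_h}{(\sum_hs_h^2)^{1/2}}=\frac{\varkappa}{\sqrt{n_h}},$$

where $\varkappa$ is the ratio of the largest $s_h$ to their root mean square.

At each operating time, the operator carries out three steps:

1. Read the measurement and apply (2) to the stored scenarios.
2. Solve the scenario program, discarding constraints if desired.
3. Compute a valid certificate for the nominal risk. An example is $\epsilon(k,R)$ under the hypotheses of [1], with $R$ fixed in advance or with $\beta$ divided among its candidate values.

By (3), this also certifies the true conditional risk, with a loss that vanishes when $\varkappa\ln(2n_b+1)/\sqrt{n_h}\to0$. For Gaussian mixtures and bounded $|y|$, (4) multiplies the certified level by

$$1+O\left(\frac{\varkappa\ln(en_b/\epsilon)}{\sqrt{n_h}}\right),$$

provided that the fraction is small. These bounds do not depend on the topology, the impedances, or the number of generators. In particular, the voltages themselves need not be approximately Gaussian.

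The logarithmic dependence on $M$ also accommodates corrective actions. Suppose that $j$ variables entering the constraints linearly can be adjusted after the loads are revealed, and count their limits among the $M$ inequalities. By Farkas' lemma, eliminating them leaves one inequality per extreme ray of the multiplier cone. Each ray is determined by a support of at most $j+1$ rows, so at most $(M+1)^{j+1}$ inequalities remain. Theorem 2 then validates the update when $\tau(j+1)\ln(M+1)\to0$.

## V. Conclusions

For independent sources with finite Fisher information and a fixed number of measurements, the affine update preserves the risk of arbitrary linear constraints as $\tau\ln(M+1)\to0$. For a measured sum of i.i.d. non-Gaussian sources with an exponential moment, this condition is also necessary. Scenario certificates, including those with discarded constraints, can therefore be transferred to the true conditional distribution.

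The modulus in Theorem 2 is not explicit, and the constants in Theorem 4 have not been optimized. Sharp numerical constants, estimated covariances, and a growing number of measurements are left for future work.

## Appendix A: Proof of Theorem 2

We first show that occasionally replacing coordinates by averages hardly changes the probability of a polyhedron. We deduce that polyhedra are almost uncorrelated with sums of nonlinear functions of the sources. One such sum controls the dependence between $r$ and $y$.

The first lemma adapts the arguments of [17] and [18].

**Lemma 1.** *Let $q\ge2$. For $i=1,\dots,n$, let $(X_i^1,\dots,X_i^q)$ be an exchangeable real tuple, with different tuples independent. Put $X=(X_i^1)_i$. Obtain $X^\circ$ by replacing $X_i^1$ with the mean of its tuple, independently for each $i$, with probability $\eta_i\le\eta$, where $0<\eta\le1$. Then, for $C\in\mathcal P_M$,*

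$$|P(X\in C)-P(X^\circ\in C)|\le q^2\sqrt{\eta\ln(M+1)}.$$

*Proof.* Let $\nu=\lfloor1/\eta\rfloor\ge1/(2\eta)$. Independently assign each index $i$ to at most one of $\nu$ blocks, each block having probability $\eta_i$. For a word $s\in\{1,\dots,q\}^\nu$, set $X(s)_i=X_i^{s_l}$ if $i$ is in block $l$, and $X(s)_i=X_i^1$ if $i$ is unassigned.

A *line* in direction $l$ consists of the $q$ words that agree outside position $l$. Choose $s$ and $l$ uniformly. Then $X(s)$ has the law of $X$, and the average of $X(\cdot)$ over the line through $s$ in direction $l$ has the law of $X^\circ$.

Call a line *pure* if its points all lie in $C$ or all violate one common inequality. On a pure line, the average lies in $C$ exactly when $X(s)$ does. It suffices to bound the probability of an impure line.

Condition on the tuples and blocks. Inequality $j$ takes the form $\sum_l a_{jl}(s_l)\le b_j$. Choose a minimizer $o_{jl}$ of $a_{jl}$, and put

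$$h_{jl}(s)=1-q\,\mathbf 1\{s_l=o_{jl}\},\qquad h_{0l}=0.$$

Let $j(s)$ be the first inequality violated by $X(s)$, with $j(s)=0$ if there is none. Consider the sum of $h_{j(s),l}(s)$ over a line in direction $l$.

Suppose that some word $s$ on the line has $j(s)\ge1$ and $s_l=o_{j(s),l}$. Then every point of the line violates inequality $j(s)$, so the line is pure. Any other such word $s'$ would satisfy $j(s')\le j(s)\le j(s')$, which forces $s'=s$. The sum is therefore $(1-q)+(q-1)=0$.

If there is no such word, the sum is the number of words on the line with $X(s)\notin C$. Hence the sum is always nonnegative, and it is at least one on impure lines. It follows that

$$P(\text{impure})\le\frac q\nu\,\mathbb E\max_{0\le j\le M}\sum_{l=1}^\nu h_{jl}(s)\le\frac q\nu\,q\sqrt{\frac{\nu\ln(M+1)}2}.$$

The last step uses Hoeffding's lemma and the sub-Gaussian maximal inequality. Indeed, for each $j$ the summands are independent and centered, with range of length at most $q$. Finally, use $\nu\ge1/(2\eta)$. ∎

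**Lemma 2.** *Let $f\in\mathcal F$, and let $\phi\in L^2(f)$ be orthogonal to the affine functions. For every $\gamma>0$ there is $t>0$ with the following property. Let $\xi$ have independent coordinates, and let $a\in\mathbb R^n$ satisfy $|a|\le1$ and $\|a\|_\infty\ln(M+1)\le t$. Suppose that $\xi_i$ has density $f$ whenever $a_i\ne0$. Then*

$$\sup_{C\in\mathcal P_M}\Big|\mathbb E\Big[\mathbf 1_C(\xi)\sum_ia_i\phi(\xi_i)\Big]\Big|\le\gamma.$$

*Proof.* For centered $\phi$, we have $\|\sum_ia_i\phi(\xi_i)\|_2\le\|\phi\|_{L^2(f)}$. Thus the centered functions satisfying the conclusion form a closed linear subspace of $L^2(f)$.

The set $O=\{f>0\}$ is open. Take $x_1,\dots,x_q\in O$ whose mean $\bar x$ also lies in $O$. Let $w$ be the uniform density on $[-h,h]$, with $h$ so small that the translates of this interval by $x_1,\dots,x_q,\bar x$ lie in $O$. Call the bounded, centered function

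$$\phi=\frac{w(\cdot-\bar x)-q^{-1}\sum_lw(\cdot-x_l)}{f}\tag{5}$$

*elementary*.

*Elementary functions satisfy the conclusion.* Choose $\alpha\in(0,1)$ with $\alpha q^{-1}\sum_lw(\cdot-x_l)\le f$, and construct an exchangeable tuple as follows. With probability $\alpha$, take a uniform permutation of $(x_1+Z,\dots,x_q+Z)$, where $Z$ has density $w$. Otherwise take a constant tuple, whose value has density proportional to $f-\alpha q^{-1}\sum_lw(\cdot-x_l)$. Each entry has density $f$, and the mean of the tuple has density $f(1+\alpha\phi)$.

By splitting $a$ into positive and negative parts, we may assume $a_i\ge0$. Put $\theta=t^{1/3}$, with $t$ small. Apply Lemma 1 with $\eta_i=\theta a_i/\alpha$, using constant tuples where $a_i=0$. This gives

$$\Big|\mathbb E\Big[\mathbf 1_C(\xi)\Big(\prod_i(1+\theta a_i\phi(\xi_i))-1\Big)\Big]\Big|\le q^2\sqrt{\theta t/\alpha}.$$

Let $v=\|\phi\|_{L^2(f)}^2$, and expand the product. Its terms are orthogonal. For $\theta^2v\le1$, those of degree at least two have total second moment at most $\sum_{j\ge2}(\theta^2v)^j/j!\le\theta^4v^2$. Dividing by $\theta$, we obtain

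$$\Big|\mathbb E\Big[\mathbf 1_C(\xi)\sum_ia_i\phi(\xi_i)\Big]\Big|\le(q^2\alpha^{-1/2}+v)\,t^{1/3}.$$

*Elementary functions span enough.* Let $g\in L^2(f)$ be orthogonal to all functions (5). We show that $g$ is affine.

The function $g$ is locally integrable on $O$. Fix a compact interval in $O$. Taking $q=2$ shows that, for small $h$, the continuous function $g*w$ satisfies the midpoint equation on this interval, so it is affine there. Letting $h\to0$, we find that $g$ is almost everywhere affine on each component of $O$.

For this version of $g$, orthogonality gives $g(\bar x)=q^{-1}\sum_lg(x_l)$. Fix $x$ in a component on which $g$ equals the affine function $\ell$, and take any $x'\in O$. Use $q-1$ copies of $x$ and one copy of $x'$, with $q$ so large that their mean stays in the component of $x$. Then $g(x')=\ell(x')$.

Hence the closed span of the elementary functions contains every function orthogonal to the affine functions. ∎

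*Proof of Theorem 2.* Let $f_i$ be the density of $\xi_i$. Put $\psi_i=-f_i'/f_i$ and $\phi_i(x)=x-\psi_i(x)$. Integration by parts gives $\mathbb E\psi_i(\xi_i)=0$ and $\mathbb E[\xi_i\psi_i(\xi_i)]=1$. Thus $\phi_i$ is orthogonal to the affine functions and has second moment at most $J$. It vanishes for Gaussian sources.

With $\psi=(\psi_i(\xi_i))_i$, define

$$T=\sum_iu_i\phi_i(\xi_i)=y-U^T\psi,\qquad \Omega=\sup_{C\in\mathcal P_{M+1}}|\mathbb E[\mathbf 1_C(\xi)T]|.$$

Then $\mathbb E|T|^2\le mJ$. Apply Lemma 2 to each coordinate of $T$ and each non-Gaussian law in $\mathcal F$. It shows that

$$\Omega\to0\quad\text{as}\quad\tau\ln(M+1)\to0,\tag{6}$$

uniformly in all data other than $m$ and $\mathcal F$. We may assume $\Omega\le1$.

*Step 1: a fixed polyhedron.* The joint density $F=\prod_if_i$ belongs to $W^{1,1}(\mathbb R^n)$, with $\nabla F=-\psi F$. Therefore $h\mapsto F(\cdot+Uh)$ is differentiable in $L^1$, and

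$$\|F(\cdot+Uh)-F\|_1\le\mathbb E|h^TU^T\psi|\le\sqrt J\,|h|.\tag{7}$$

Following the Stein–Tikhomirov method [25], we derive a differential equation for

$$\chi_C(\zeta)=\mathbb E[\mathbf 1_C(r)e^{i\zeta^Ty}],\qquad C\in\mathcal P_M.$$

Translation by $Uh$ leaves $r$ unchanged. Replacing $F$ with $F(\cdot+Uh)$ therefore multiplies $\chi_C(\zeta)$ by $e^{-i\zeta^Th}$. Differentiating at $h=0$ gives $\mathbb E[\mathbf 1_C(r)e^{i\zeta^Ty}U^T\psi]=i\zeta\chi_C(\zeta)$. Hence

$$\nabla\chi_C(\zeta)+\zeta\chi_C(\zeta)=i\,\mathbb E[\mathbf 1_C(r)e^{i\zeta^Ty}T].\tag{8}$$

Let $z_A$ be $\zeta^Ty$ clipped to $[-A,A]$. Then

$$e^{iz_A}=e^{-iA}+\int_{-A}^Aie^{iu}\,\mathbf 1\{\zeta^Ty\ge u\}\,du.$$

Each event $\{r\in C,\ \zeta^Ty\ge u\}$ is a polyhedron in $\mathcal P_{M+1}$. Bounding the clipping error by the Cauchy–Schwarz and Chebyshev inequalities, the right side of (8) has norm at most

$$(1+2A)\Omega+2\sqrt{mJ}\,|\zeta|/A.$$

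Take $A=\Omega^{-1/2}$, or let $A\to\infty$ if $\Omega=0$. Integrating (8) along the segment from $0$ to $\zeta$ yields

$$|\chi_C(\zeta)-P(r\in C)e^{-|\zeta|^2/2}|\le|\zeta|\big(3+2\sqrt{mJ}|\zeta|\big)\sqrt\Omega.$$

Applying this also to $C=\mathbb R^n$, we obtain

$$|\chi_C(\zeta)-P(r\in C)\chi_{\mathbb R^n}(\zeta)|\le2|\zeta|\big(3+2\sqrt{mJ}|\zeta|\big)\sqrt\Omega.\tag{9}$$

*Step 2: polyhedra depending on the measurement.* Let $p$ be the density of $y$, and define

$$e_C(y)=\int_{\ker U^T}\big(\mathbf 1_C(z)-P(r\in C)\big)F(z+Uy)\,dz.$$

Then $|e_C|\le p$, and the left side of (9) is the modulus of the Fourier transform of $e_C$. Since $\mathcal P_M$ is invariant under translations,

$$\mathbb ED_M(y)=\int\sup_{C\in\mathcal P_M}|e_C(y)|\,dy.$$

Let $k_\sigma$ be the density of $\mathcal N(0,\sigma^2I_m)$, with $\sigma\le1$. By (7),

$$\int\sup_C|e_C-e_C*k_\sigma|\,dy\le\sigma\sqrt{mJ}.$$

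Fourier inversion and (9) give $\|e_C*k_\sigma\|_\infty\le c(\sigma,m,J)\sqrt\Omega$ for all $C$. Also $|e_C*k_\sigma|\le p*k_\sigma$, and this density has mass at most $2m/b^2$ outside the ball of radius $b$. Consequently,

$$\mathbb ED_M(y)\le\sigma\sqrt{mJ}+\frac{2m}{b^2}+(2b)^m c(\sigma,m,J)\sqrt\Omega.$$

Choose $\sigma$ small and $b$ large, and then apply (6). The theorem follows by defining $\omega(t)$ as the supremum of $\mathbb ED_M(y)$ over all instances with $\tau\ln(M+1)\le t$. ∎

## Appendix B: Proof of Theorem 3

Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta\xi_1}$. Since $f$ is not Gaussian, there is $\theta\neq0$ with $\Lambda(3\theta)<\infty$ and $\Lambda'(\theta)\ne\theta$. Put

$$E_i=e^{\theta\xi_i-\Lambda(\theta)},\qquad v=\mathbb EE_1^2,\qquad c=\frac a{3v},\qquad\eta=\frac c{\sqrt n},\qquad t_n=2vc\sqrt n.$$

Take $n$ so large that $\eta\le1/2$. Let $S$ contain each index independently with probability $\eta$, and define

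$$W_S(\xi)=\sum_{i\in S}\big(\theta r_i-\Lambda(\theta)\big),\qquad r_i=\xi_i-y/\sqrt n.$$

For a constant $\lambda>0$ chosen below, draw a Poisson process of pairs $(S,t)$ with intensity $\lambda P(S)e^t\,dt$ on $t\le t_n$. Let $C$ be the polyhedron defined by the inequalities $W_S(\xi)\le t$. Their expected number is $\lambda e^{2a\sqrt n/3}$, so their number is at most $e^{a\sqrt n}$ with probability tending to one. Membership in $C$ depends only on $r$. Hence $\hat V_y(C)=P(\xi\notin C\mid C)$ for every $y$.

*Mean over the polyhedron.* For fixed $\xi$, the number of violated inequalities is Poisson with mean $\lambda\Pi_n$, where $\Pi_n=\mathbb E_Se^{\min(W_S,t_n)}$. Put $F_i=E_ie^{-\theta y/\sqrt n}$. Since $n^{-1}\sum_iF_i^2\to v$ in probability,

$$0\le\mathbb E_Se^{W_S}-\Pi_n\le e^{-t_n}\mathbb E_Se^{2W_S}\le\exp\Big(-t_n+\eta\sum_iF_i^2\Big)\to0$$

in probability. Moreover, $\mathbb E_Se^{W_S}=\prod_i(1+\eta(F_i-1))$. A second-order expansion of the logarithm has remainder $O(\eta^3\sum_i|F_i-1|^3)=o_P(1)$, and gives

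$$\ln\mathbb E_Se^{W_S}=\frac c{\sqrt n}\sum_i(E_i-1-\theta\xi_i)-\frac{c^2(v-1)}2+o_P(1).$$

Thus $(y,\Pi_n)$ converges in law to $(Y,e^{cW-c^2(v-1)/2})$. Here $(Y,W)$ is a centered Gaussian pair whose law does not depend on $a$, and

$$\operatorname{Var}Y=1,\qquad\operatorname{Cov}(Y,W)=\Lambda'(\theta)-\theta\ne0.$$

Choose $\lambda_0>0$ so that $g(w)=1-\exp(-\lambda_0e^{cw})$ satisfies $\mathbb Eg(W)=\epsilon$, and set $\lambda=\lambda_0e^{c^2(v-1)/2}$. Let $I$ be the half-line on which $(\Lambda'(\theta)-\theta)y>0$. For $A\in\{\mathbb R,I\}$, the random variable

$$Z_A=P(\xi\notin C,\ y\in A\mid C)$$

then satisfies $\mathbb EZ_A\to\mathbb E[g(W)\mathbf 1_A(Y)]$.

*Concentration.* Let $\xi'$ be an independent copy of $\xi$. Given both vectors, the covariance of $\mathbf 1_C(\xi)$ and $\mathbf 1_C(\xi')$ lies in $[0,1]$. By the Poisson void formula, it is at most the intensity of the inequalities violated by both. That intensity is at most

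$$\lambda\,\mathbb E_Se^{(W_S(\xi)+W_S(\xi'))/2}\le\lambda\exp\Big(\eta\sum_i\big(\sqrt{F_iF_i'}-1\big)\Big).$$

This tends to zero in probability because $(\mathbb E\sqrt{E_1})^2<1$. Hence $\operatorname{Var}Z_A\to0$. We can therefore select deterministic polyhedra $C_n$ satisfying assertions 1–3, with

$$\epsilon'=\mathbb E[g(W)\mid Y\in I].$$

Write $W=(\Lambda'(\theta)-\theta)Y+W_0$, with $W_0$ independent of $Y$. Since $g$ is strictly increasing, $\epsilon'>\epsilon$. Finally, as $a\downarrow0$ we have $\lambda_0\to\lambda_*=-\ln(1-\epsilon)$, and dominated convergence gives

$$\frac{\epsilon'-\epsilon}{c}\to\lambda_*e^{-\lambda_*}\,\mathbb E[W\mid Y\in I]>0.\qquad∎$$

## Appendix C: Proof of Theorem 4

The next lemma uses Nazarov's facet argument, presented in [22]. It is a relative-error version of the bound on convex influence in [23].

**Lemma 3.** *Let $G$ be standard normal in $\mathbb R^n$, let $C\in\mathcal P_M$, and suppose that $\rho=P(G\notin C)>0$. Then*

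$$|\mathbb E[G\mathbf 1_{G\notin C}]|\le\rho\sqrt{2\ln(1/\rho)},\qquad\sum_i\big|\mathbb E[(G_i^2-1)\mathbf 1_{G\notin C}]\big|\le\rho\big(4+2\ln(M/\rho)\big).$$

*Proof.* Jensen's inequality gives $\exp(a^T\mathbb E[G\mid G\notin C])\le e^{|a|^2/2}/\rho$. Taking $a=\mathbb E[G\mid G\notin C]$ proves the first bound.

For the second, we may assume that $C$ has nonempty interior, since otherwise all terms vanish. Put $e_i=\mathbb E[(G_i^2-1)\mathbf 1_{G\notin C}]=\mathbb E[(1-G_i^2)\mathbf 1_{G\in C}]$. The Brascamp–Lieb inequality [24] implies that a standard normal vector conditioned on a convex set has covariance at most $I$. Thus

$$e_i\ge-\frac{(\mathbb E[G_i\mathbf 1_{G\in C}])^2}{1-\rho}.$$

By Bessel's inequality, the numerators sum to at most $\rho(1-\rho)$. Hence $\sum_i|e_i|\le\sum_ie_i+2\rho$.

Let facet $j$ have outer unit normal $a_j$, offset $b_j$, and Gaussian surface measure $s_j$. The divergence theorem gives $\sum_ie_i=\sum_jb_js_j$. The outward normal half-prisms over the facets lie outside $C$ and are disjoint up to null sets. Their probabilities are

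$$p_j=s_j\,\frac{1-\Phi(b_j)}{\Phi'(b_j)},\qquad\sum_jp_j\le\rho.$$

If $b_j>0$, Mills' inequality and $p_j\le e^{-b_j^2/2}$ give

$$b_js_j\le p_j(1+b_j^2)\le p_j\big(1+2\ln(1/p_j)\big).$$

The resulting bound on $b_js_j$ is trivial if $b_j\le0$. Summing, with $p_j\ln(1/p_j)\le p_j\ln(M/\rho)+\rho/(eM)$, proves the lemma. ∎

*Proof of Theorem 4.* All implicit constants depend only on $\mathcal F$ and $m$. We use $\tau$ only as an upper bound, so we may assume $\tau>0$ and recover $\tau=0$ by a limit.

*Step 1: integration by parts.* Let $\sigma^2$ be half the smallest variance of a mixture component in $\mathcal F$. We can write $\xi=Z+\sigma G$, where $G$ is standard normal and independent of $Z$. The $Z_i$ are independent, centered Gaussian mixtures of variance $v=1-\sigma^2$.

If $h$ is the density of $Z_i$, put

$$h_1(x)=\int_x^\infty th(t)\,dt,\qquad h_2(x)=\int_x^\infty(h_1-vh)(t)\,dt.$$

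Both integrands have total integral zero, so both functions can also be written as left-tail integrals. Gaussian tail estimates give $\int_x^\infty(1+|t|)h(t)\,dt=O(h(x))$ as $x\to\infty$, and likewise on the left. Hence $|h_1|=O(h)$, and then $|h_2|=O(h)$.

With the bounded function $w_i=h_2/h$, two integrations by parts give

$$\mathbb E[Z_ig(Z)]=v\,\mathbb E[\partial_ig(Z)]+\mathbb E[w_i(Z_i)\partial_{ii}g(Z)]\tag{10}$$

for smooth bounded $g$ with bounded derivatives. For Gaussian sources, $w_i=0$.

*Step 2: a differential inequality.* Denote the given measurement by $y_0$, and put

$$\tilde C=\{z:(I-UU^T)z+Uy_0\in C\}\in\mathcal P_M.$$

Then $\hat V:=\hat V_{y_0}(C)=P(\xi\notin\tilde C)$ and $V_{y_0}(C)=P(\xi\notin\tilde C\mid y=y_0)$. For $y\in\mathbb R^m$, define

$$\rho(z)=P(z+\sigma G\notin\tilde C),\qquad\varphi_y(z)=e^{-|y-U^Tz|^2/(2\sigma^2)},$$

$$g_y=\rho\varphi_y,\qquad Q(y)=\mathbb Eg_y(Z)\in(0,1].$$

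Given $Z$, the residual and the measurement are independent. Therefore $(2\pi\sigma^2)^{-m/2}Q$ is the density of the measurement restricted to the event $\xi\notin\tilde C$.

We have $\sigma^2\nabla Q=\mathbb E[U^TZg_y(Z)]-yQ$. Since $U^T\nabla\rho=0$, we also have $U^T\nabla_zg_y=-\nabla_yg_y$. Equation (10) now gives

$$\nabla Q(y)+yQ(y)=\sum_iu_i\,\mathbb E[w_i(Z_i)\partial_{ii}g_y(Z)].\tag{11}$$

Lemma 3 bounds $\sigma|\nabla\rho|$ and $\sigma^2\sum_i|\partial_{ii}\rho|$ at every $z$. Direct differentiation in $z$ gives

$$\sigma|\nabla\varphi_y|=\varphi_y\sqrt{2\ln(1/\varphi_y)},\qquad\sigma^2\sum_i|\partial_{ii}\varphi_y|\le\varphi_y\big(m+2\ln(1/\varphi_y)\big).$$

By the product rule and the Cauchy–Schwarz inequality,

$$\sigma^2\sum_i|\partial_{ii}g_y|\le g_y\big(m+4+2\ln M+4\ln(1/g_y)\big)\le(m+4)\,g_y\ln(eM/g_y).$$

Put $\ell(y)=\ln(eM/Q(y))\ge1$. Applying Jensen's inequality in (11), we obtain

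$$|\nabla\ell(y)-y|\le\kappa\,\ell(y),\qquad\kappa=c_2\tau,\tag{12}$$

where $c_2>0$ depends only on $\mathcal F$ and $m$.

*Step 3: normalization.* Let $\mathcal E(y)=\ell(y)-\ell(0)-|y|^2/2$ and $\mathcal B=\{|y|\le1/(4\kappa)\}$. For small $c_0$, we have $y_0\in\mathcal B$. Grönwall's inequality along rays gives, on $\mathcal B$,

$$|\mathcal E(y)|\le(e^{\kappa|y|}-1)\Big(\ell(0)+\frac{|y|^2}2\Big)\le\frac43\kappa|y|\Big(\ell(0)+\frac{|y|^2}2\Big).\tag{13}$$

The coordinates of the measurement are uniformly sub-Gaussian. Hence it lies outside $\mathcal B$ with probability $O(e^{-c_3/\kappa^2})$ for some $c_3>0$. Since $\hat V\ge e^{-L}$, $L\ge1$ and $\kappa L\le c_2c_0$, this probability is at most $\kappa\hat V$ for small $c_0$. Thus

$$\int_{\mathcal B}Q=(2\pi\sigma^2)^{m/2}\,\hat V\,(1+O(\kappa)).\tag{14}$$

By (13), $Q(y)\le eM\exp(-2\ell(0)/3-|y|^2/3)$ on $\mathcal B$. Together with (14), this gives $\ell(0)=O(L)$. We may therefore assume $\kappa\ell(0)\le1$.

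On $\mathcal B$, (13) now yields both

$$|\mathcal E(y)|\le\frac43|y|+\frac{|y|^2}6\qquad\text{and}\qquad|\mathcal E(y)|=O\big(\kappa L(|y|+|y|^3)\big).$$

Using $|e^{-\mathcal E}-1|\le|\mathcal E|e^{|\mathcal E|}$, we find

$$\int_{\mathcal B}Q=Q(0)\int_{\mathcal B}e^{-|y|^2/2-\mathcal E(y)}\,dy=Q(0)(2\pi)^{m/2}(1+O(\kappa L)).$$

Comparison with (14), followed by (13), gives

$$\ln Q(y_0)=\ln(\sigma^m\hat V)-\frac{|y_0|^2}2+O\big(\kappa(1+|y_0|)(L+|y_0|^2)\big).$$

The same formula holds for the function $Q_\emptyset$ associated with the empty polyhedron, for which $\hat V=M=L=1$. Since $V_{y_0}(C)=Q(y_0)/Q_\emptyset(y_0)$, subtracting the two formulas proves the theorem. ∎
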